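# Negative Weight Decay Drives Logistic SGD Through the Most Accurate Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziyin, Liu, Mori and Ueda observed that logistic regression trained by minibatch SGD can perform best when the weight decay $\gamma$ is negative. The objective is then unbounded below, and its long-run dynamics appear not to have been studied. We show that they are governed by the classification error. Take any non-separable training set in general position, any learning rate $\lambda$, any batch size and any $0<\theta<1$. With probability tending to one as $\gamma\uparrow0$, the first iterate whose norm reaches $(\lambda|\gamma|)^{-\theta}$ is an exact global minimizer of the number of training errors. We also (1) determine the time at which SGD escapes to infinity, which to leading logarithmic order depends on the data only through the best achievable accuracy, (2) obtain analogous results for continuous distributions, where the escape exponent is halved, and (3) prove that, for isotropic inputs with label noise, a negative weight decay beats every non-negative one in asymptotic test error, at every learning rate and batch size.

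## 1 Introduction

Weight decay is almost always taken to be non-negative. In their study of minibatch noise, Ziyin et al. (2022) found two exceptions. For linear regression, they showed that the best weight decay can be negative, at learning rates so large that only negative values are stable. For logistic regression on MNIST, they found a negative optimum experimentally. They attributed both findings to a regularizing effect of large learning rates.

The two cases differ in a basic way. A positive definite quadratic loss stays bounded below under a small negative penalty. The logistic loss grows only linearly, so every negative penalty makes the objective unbounded below. On non-separable data, SGD then has no stationary distribution, and minibatch noise eventually carries the weights to infinity. This raises a question: *which classifiers does SGD select on its way out, and how long does it take?*

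One might expect the answer to be expressed through the logistic loss, the only loss the algorithm differentiates. It is expressed instead through the 0–1 loss. Our main **contributions** are: (1) on a finite training set, SGD reaches large norms through an exact minimizer of the training error; (2) we give the escape time in closed form to leading logarithmic order; (3) for continuous data, the classifiers on the way out are asymptotically optimal on average, and for isotropic inputs the limiting classifier approaches the Bayes classifier. The waiting times are extremely long, so these results describe an implicit bias and do not give an efficient algorithm.

Sec. 2 sets up the problem and Sec. 3 reviews earlier work. Sec. 4 treats finite training sets, Sec. 5 treats continuous distributions, and Sec. 6 draws consequences. Table 1 locates the results.

**Table 1.** What is known for each sign of the weight decay.

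| Setting | $\gamma\ge0$ | $\gamma<0$ |
|---|---|---|
| Linear regression | Ridge regression | Kobak et al. (2020); Ziyin et al. (2022) |
| Logistic regression, non-separable data | Ji & Telgarsky (2019); Ben-David et al. (2012); Ji et al. (2022) | Experiment: Ziyin et al. (2022). Theory: **this work** |

## 2 Background

Let $x\in\mathbb R^D$ be an input with $|x|\le1$, let $y\in\{\pm1\}$ be its label, and put $z=yx$. The training objective is $\mathbb E\log(1+e^{-w\cdot z})+\gamma|w|^2/2$. We call $w\cdot z$ the *margin* of $z$ and write $\sigma(s)=1/(1+e^{-s})$.

**Definition 1.** SGD with learning rate $\lambda$, batch size $S$ and weight decay $\gamma$ is the recursion
$$w_{t+1}=(1+\delta)w_t+\lambda g_t,\qquad g_t=\frac1S\sum_{k=1}^S\sigma(-w_t\cdot z_{t,k})\,z_{t,k},\qquad \delta=-\lambda\gamma, \tag{1}$$
where the $z_{t,k}$ are independent copies of $z$.

**Definition 2.** The *error* of $w$ is $\operatorname{err}(w)=\mathbb P(w\cdot z\le0)$. Its minimum is $\mathrm{opt}$, and $a=1-\mathrm{opt}$ is the *best accuracy*. For $\delta>0$, the *index* $\beta$ is defined by
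$$(1+\delta)^\beta a^S=1. \tag{2}$$

Let $\tau(M)$ be the first time at which $|w_t|\ge M$. The *escape time* is $\tau_{\rm esc}=\tau(2\lambda/\delta)$. After it, the norm grows geometrically whatever batches are drawn.

All data considered below are non-separable in the following sense: for some $\kappa>0$,
$$\mathbb P(v\cdot z\le-\kappa)\ge\kappa\quad\text{for every unit vector }v. \tag{3}$$

**Proposition 1** (The direction freezes). *Under (3), for every $\gamma<0$, almost surely $\tau_{\rm esc}<\infty$ and $(1+\delta)^{-t}w_t$ converges to a vector $W\ne0$. Moreover, $|w_t-(1+\delta)^tW|\le\lambda/\delta$ for all $t$.*

*Proof.* Set $W=w_0+\lambda\sum_{t\ge0}(1+\delta)^{-t-1}g_t$. Since $|g_t|\le1$, the convergence and the inequality follow. Write $w_t=|w_t|v$ with $|v|=1$. By (3), with probability at least $\kappa^S$ the whole batch satisfies $v\cdot z\ge\kappa$, and then $|w_{t+1}|\ge|w_t|+\lambda\kappa\sigma(-|w_t|)$. Hence SGD leaves every ball almost surely. The inequality at $t=\tau_{\rm esc}$ gives $W\ne0$. $\square$

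## 3 Related Works

**Negative weight decay.** Kobak et al. (2020) showed that the optimal ridge penalty can be negative in high-dimensional regression. Ziyin et al. (2022) obtained a negative optimum from the stationary fluctuation of SGD. Both analyses concern the square loss. The rescaling in Proposition 1, which trades weight decay for a geometric learning rate schedule, is in the spirit of Li & Arora (2020).

**Implicit bias of logistic regression.** On separable data, gradient descent and SGD converge in direction to the maximum-margin classifier (Soudry et al., 2018; Nacson et al., 2019). On strictly non-separable data, small-step gradient descent converges to the minimizer of the logistic loss (Ji & Telgarsky, 2019). Minimizers of convex surrogates can be far less accurate than the best linear classifier (Long & Servedio, 2010; Ben-David et al., 2012). For the logistic loss, the error can be of order $\sqrt{\mathrm{opt}}$ even on well-behaved distributions (Ji et al., 2022). Exact minimization of the training error is NP-hard (Johnson & Preparata, 1978). We know of no earlier result in which it arises as an implicit bias of logistic SGD on generic non-separable data.

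**Rare events in SGD.** In Freidlin–Wentzell theory, escape times are exponential in the inverse noise level, with a rate given by a variational problem over paths (Freidlin & Wentzell, 2012; Azizian et al., 2024). Gess & Heydecker (2026) study loss spikes caused by atypical runs of batches. Our escape time has an extra logarithm in the exponent, with an explicit combinatorial coefficient. The exponential tilting in Appendix D is the standard tool of this literature.

## 4 Negative Weight Decay on a Finite Training Set

**Notation.** The data, $\lambda$, $S$ and $w_0$ are fixed and arbitrary. Limits are taken as $\gamma\uparrow0$, that is, $\delta\downarrow0$, and $\delta$ is assumed small. We write $\ell=\log(1/\delta)$. Note that $\beta$ is of order $1/\delta$. Positive constants $c,C$ do not depend on $\delta$ and may change from line to line.

**Assumption 1.** The vector $z$ is uniform on $z_1,\dots,z_N$. Any $D$ or fewer of the $z_i$ are linearly independent, and the least number of training errors, $m=N\cdot\mathrm{opt}$, is at least one.

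### 4.1 Key Previous Results

Two classical facts about the perceptron motivate our analysis, although the proofs do not invoke them. The *cycling theorem* says that perceptron updates on a finite set keep the weights bounded, in whatever order they are made (Block & Levin, 1970). The *pocket algorithm* runs the perceptron and separately stores the weights with the longest run of correct predictions. The stored weights are optimal with probability tending to one (Gallant, 1990; Muselli, 1997).

SGD has no such counter or storage. We will see that negative weight decay makes the norm act as the counter. The first step is a cycling theorem for logistic updates. Let $\bar\sigma_t=\frac1S\sum_k\sigma(-w_t\cdot z_{t,k})$.

**Lemma 1** (Gradient steps cannot build up norm). *Under Assumption 1, there is a function $Q$ with $|w|^2\le Q(w)\le|w|^2+C\ell^2$ such that, whenever $|w_t|\ge\ell^3$, every batch gives*
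$$Q(w_{t+1})\le(1+\delta)^2Q(w_t)-2\lambda\bar\sigma_t+\delta^3. \tag{4}$$

The construction uses nested neighborhoods of intersections of hyperplanes. Related geometry appears in proofs of the cycling theorem and in permanence results for reaction networks (Brunner & Craciun, 2018).

### 4.2 Exact Minimization of the Training Error

By Lemma 1, essentially all growth comes from the factor $1+\delta$. A clearly misclassified sample reduces the norm by a constant, and undoing this takes about $1/(\delta|w|)$ steps without a mistake. Large norms are therefore reached through long runs of correct predictions. Such runs are overwhelmingly more likely for the most accurate classifier.

For $0<\epsilon<\theta<1$, define the *ascent* to be the time interval that ends at $\tau(\delta^{-\theta})$ and begins at the last earlier time with $|w_t|\le\delta^{-\epsilon}$.

**Theorem 1** (Selection of an optimal classifier). *Let Assumption 1 hold and $0<\epsilon<\theta<1$. With probability tending to one, there is a set $G$ of $N-m$ training points such that every iterate of the ascent classifies exactly the points of $G$ correctly, and every batch used in the ascent lies in $G$. In particular,*
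$$\mathbb P\Big(\operatorname{err}\big(w_{\tau(\delta^{-\theta})}\big)=\min_{w}\operatorname{err}(w)\Big)\to1 .$$

**Remark.** The minimum is global and is attained exactly. There is no assumption on how the labels were generated, and the stopping rule looks only at the norm.

### 4.3 Escape Time

**Theorem 2** (Escape time). *Under Assumption 1, for $0<\theta<1$,*
$$\frac{\log\tau(\delta^{-\theta})}{\beta\ell}\to\theta\qquad\text{and}\qquad\frac{\log\tau_{\rm esc}}{\beta\ell}\to1$$
*in probability. In terms of the hyperparameters,*
$$\log\tau_{\rm esc}\sim\frac{S}{\lambda|\gamma|}\,\log\frac1{|\gamma|}\,\log\frac1{1-\mathrm{opt}}. \tag{5}$$

The dimension, the Hessian and the minimal logistic loss do not appear in (5). Since $\tau_{\rm esc}$ is much larger than $\tau(\delta^{-\theta})$, the first ascent need not be the one that escapes. The one that does escape also visits an optimum.

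**Corollary 1.** *Under Assumption 1, with probability tending to one, some iterate after the last visit to $\{|w|\le\ell^3\}$ has error exactly $\mathrm{opt}$.*

The proofs for this section are in Appendix B.

## 5 Negative Weight Decay for Continuous Distributions

We now let SGD draw fresh samples, so that $\operatorname{err}$ is the test error.

**Assumption 2.** $D\ge2$, and $z$ has a density that is bounded below on a ball around the origin.

The cycling property fails here, because samples very close to the decision boundary increase the norm. They can carry it to about $\delta^{-1/2}$ at negligible cost. Beyond that level, accuracy takes over again.

**Theorem 3.** *Let Assumption 2 hold and $\frac12<\epsilon<\theta<1$. The average of $\operatorname{err}(w_t)$ over the ascent converges to $\mathrm{opt}$ in probability. Moreover, in probability,*
$$\frac{\log\tau(\delta^{-\theta})}{\beta\ell}\to\theta-\frac12\qquad\text{and}\qquad\frac{\log\tau_{\rm esc}}{\beta\ell}\to\frac12 .$$

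Once the norm is of order $1/\delta$, mistakes can be recovered from quickly and the direction can move again. For isotropic inputs we can follow this last stage too.

**Assumption 3.** $D\ge2$, and $x$ has a rotation-invariant density that is bounded below near the origin. The labels satisfy $\mathbb P(y=1\mid x)=\psi(u\cdot x)$ for a unit vector $u$. Here $\psi:[-1,1]\to(0,1)$ is non-decreasing, $\psi(s)+\psi(-s)=1$, and $\psi(s)>\frac12$ for $s>0$.

This covers random label flips as well as logistic and probit teachers. It implies Assumption 2, and $\operatorname{sign}(u\cdot x)$ is the Bayes classifier.

**Theorem 4** (The frozen classifier). *Under Assumption 3, $W/|W|\to u$ in probability.*

Theorems 3 and 4 are proved in Appendices C and D.

## 6 Applications

### 6.1 Negative Weight Decay Wins at Every Learning Rate

Let $\mathcal E(\gamma)=\limsup_{t\to\infty}\mathbb E\operatorname{err}(w_t)$ be the asymptotic test error.

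**Corollary 2.** *Under Assumption 3, for every $\lambda>0$ and $S\ge1$,*
$$\lim_{\gamma\uparrow0}\mathcal E(\gamma)=\mathrm{opt}<\inf_{\gamma\ge0}\mathcal E(\gamma).$$

The proof is in Appendix D.4. The asymptotic test error thus jumps at $\gamma=0$. In contrast with the linear regression result of Ziyin et al. (2022), no large learning rate is needed. The gain arises because the growing norm suppresses the fluctuation of the direction, much as learning rate decay would.

### 6.2 A Training Set on Which the Logistic Loss Misleads

Take $D=1$, $N\ge3$, $z_1=\dots=z_{N-1}=1/N$ and $z_N=-1$. The objective has a positive derivative at $w=0$. For every $\gamma\ge0$, its minimizer is therefore negative and has error $1-1/N$.

In one dimension, $w_t$ cannot change sign while $|w_t|>\lambda$. By Corollary 1, as $\gamma\uparrow0$ the frozen classifier has error $1/N$ with probability tending to one.

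### 6.3 A Power Law and the $\lambda$–$S$ Scaling

Theorem 2 says that $\tau(M)=M^{(1+o(1))\beta}$ for $M=\delta^{-\theta}$. These are the waiting times of a power law with tail index $\beta$. Indeed, (2) is the equation $\mathbb EA^\beta=1$ of Kesten (1973), for a multiplier $A$ that equals $1+\delta$ with probability $a^S$ and zero otherwise.

Also, (5) depends on $\lambda$ and $S$ only through $\lambda/S$. To this order, the linear scaling law holds for the escape time even at large $\lambda$ and at $S=1$.

## 7 Outlook

Negative weight decay ties logistic SGD to the classification error. Our results are asymptotic, with data-dependent constants, and cover binary labels without momentum. We do not claim that they explain the finite-time, multiclass experiment that prompted the question. We also have not identified the frozen direction $W/|W|$ for general data. Determining it, and extending Theorem 1 to several classes, are natural next steps.

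## References

- W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*, 2024.
- S. Ben-David, D. Loker, N. Srebro, K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.
- H. D. Block, S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS* 26, 1970.
- J. D. Brunner, G. Craciun. Robust persistence and permanence of polynomial and power law dynamical systems. *SIAM J. Appl. Math.* 78, 2018.
- M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.
- S. I. Gallant. Perceptron-based learning algorithms. *IEEE Trans. Neural Networks* 1, 1990.
- B. Gess, D. Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079, 2026.
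- Z. Ji, K. Ahn, P. Awasthi, S. Kale, S. Karp. Agnostic learnability of halfspaces via logistic loss. *ICML*, 2022.
- Z. Ji, M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.
- D. S. Johnson, F. P. Preparata. The densest hemisphere problem. *Theoret. Comput. Sci.* 6, 1978.
- H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 1973.
- D. Kobak, J. Lomond, B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR* 21, 2020.
- Z. Li, S. Arora. An exponential learning rate schedule for deep learning. *ICLR*, 2020.
- P. M. Long, R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning* 78, 2010.
- M. Muselli. On convergence properties of pocket algorithm. *IEEE Trans. Neural Networks* 8, 1997.
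- M. S. Nacson, N. Srebro, D. Soudry. Stochastic gradient descent on separable data: exact convergence with a fixed learning rate. *AISTATS*, 2019.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR* 19, 2018.
- L. Ziyin, K. Liu, T. Mori, M. Ueda. Strength of minibatch noise in SGD. *ICLR*, 2022. arXiv:2102.05375.

## A Preliminaries

We write $w,w'$ for consecutive iterates, $v=w/|w|$, $s_-=\max(-s,0)$, and $\xi=\frac1S\sum_k(v\cdot z_k)_-$ for the current batch.

**The norm.** We have $s\sigma(-s)+s_-=|s|\sigma(-|s|)\in[0,1]$, so $-\xi\le v\cdot g\le-\xi+1/|w|$. The component of $w'$ orthogonal to $v$ has length at most $\lambda$. Hence, for $|w|\ge2\lambda$,
$$(1+\delta)|w|-\lambda\xi\le|w'|\le(1+\delta)|w|-\lambda\xi+C/|w|. \tag{6}$$

**The direction.** Let $u=v\cos\phi+e\sin\phi$, where $e\perp v$ is a unit vector and $\phi\in[0,\pi]$. Expanding $v'=w'/|w'|$ gives
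$$u\cdot v'-u\cdot v=\frac{\lambda\sin\phi\;(e\cdot g)}{(1+\delta)|w|}+O(|w|^{-2}). \tag{7}$$

**Excursions.** Fix levels $|w_0|\le\rho<M$. An *excursion* starts at each $t$ with $|w_{t-1}|\le\rho<|w_t|$, and ends when the norm leaves $(\rho,M)$. We use three facts.

- **(E1)** If $\mathbb P(\tau(M)\le n)\ge q$ from every starting point, then $\mathbb E\tau(M)\le n/q$.
- **(E2)** Suppose that each excursion has some property with conditional probability at most $q$. For a stopping time $\tau$, the probability that an excursion starting by time $\tau$ has it is at most $q\,\mathbb E\tau$.
- **(E3)** From $|w|\ge c/\delta$, escape occurs within $C/\delta$ steps with probability at least $e^{-C/\delta}$.

The first two follow from the Markov property. For the third, $\mathbb P(\xi=0)=\operatorname{err}(-w)^S\ge\mathrm{opt}^S$, and by (6) each such batch multiplies the norm by at least $1+\delta$.

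## B Proofs in Sec. 4

Let $v$ be a unit vector. The training points orthogonal to $v$ are linearly independent, so a small perturbation of $v$ classifies all of them correctly without changing any other sign. Thus at least $m$ points have $v\cdot z_i<0$. By compactness, there is $\kappa>0$ such that
$$I(w)=\{i:w\cdot z_i\le-\kappa|w|\}\quad\text{has at least $m$ elements for all }w\ne0. \tag{8}$$
This gives (3), after decreasing $\kappa$ if necessary. If $w$ makes exactly $m$ errors, then $I(w)$ is its set of errors.

### B.1 Proof of Lemma 1

For an index set $J$ with $|J|\le D$, let $F_J=\{w:w\cdot z_i=-1\text{ for all }i\in J\}$. Let $b_J$ be its point of least norm, and let $P_J$ project onto the orthogonal complement of $\{z_i\}_{i\in J}$. By Assumption 1,
$$\kappa_0=\min_{|J|<D,\ j\notin J}|P_Jz_j|\in(0,1].$$
Put $d_0=0$ and $d_k=(40/\kappa_0)^k\ell$ for $k\ge1$. Define $Q=\max_Jq_J$, where
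$$q_J(w)=|w|^2-\operatorname{dist}(w,F_J)^2+d_{|J|}^2=|P_Jw|^2+2b_J\cdot w-|b_J|^2+d_{|J|}^2 .$$
Since $q_\emptyset(w)=|w|^2$, the bounds on $Q$ hold. Also, if $J$ attains the maximum at some point, that point is within distance $d_{|J|}$ of $F_J$. Write $\tilde w=(1+\delta)w$.

*The gradient step.* Let $J$ attain the maximum at $w'$, let $k=|J|$, and let $\hat w$ be the projection of $w'$ onto $F_J$. Then $|w'-\hat w|\le d_k$. We have $k<D$, since otherwise $\hat w=b_J$ and $|w'|=O(\ell)$.

Put $s_j=\hat w\cdot z_j+1$. For $j\in J$, we have $s_j=0$. For $j\notin J$, maximality gives
$$0\ge q_{J\cup\{j\}}(w')-q_J(w')=d_{k+1}^2-d_k^2-s_j^2/|P_Jz_j|^2 ,$$
so $|s_j|\ge\kappa_0d_{k+1}/2\ge20\max(d_k,\ell)$. If $s_j>0$, then
$$w\cdot z_j\ge\frac{s_j-1-d_k-\lambda}{1+\delta}\ge\frac{s_j}2,\qquad\text{so}\qquad\sigma(-w\cdot z_j)s_j\le s_je^{-s_j/2}\le\delta^4 .$$
The bound $\sigma(-w\cdot z_j)s_j\le\delta^4$ is trivial when $s_j\le0$. Averaging over the batch gives $\hat w\cdot g\le-\bar\sigma+\delta^4$.

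The affine function $\omega\mapsto|\omega|^2-|\omega-\hat w|^2+d_k^2$ has slope $2\hat w$, lies below $Q$, and equals $Q$ at $w'$. Therefore
$$Q(w')\le Q(\tilde w)+2\lambda\hat w\cdot g\le Q(\tilde w)-2\lambda\bar\sigma+\delta^3 .$$

*The expansion step.* Now let $J$ attain the maximum at $\tilde w$, with $k=|J|$. Then $b_J\cdot\tilde w\ge-|b_J|d_k$ and $d_k\ge2|b_J|$. Hence
$$(1+\delta)^2q_J(w)-q_J(\tilde w)=2\delta\,b_J\cdot\tilde w+(2\delta+\delta^2)(d_k^2-|b_J|^2)\ge0 .$$
So $Q(\tilde w)\le(1+\delta)^2Q(w)$, and (4) follows. $\square$

### B.2 A Supermartingale

Call a set $G$ of $N-m$ points *optimal* if some vector classifies all of them correctly. For each optimal $G$, fix $v_G$ with $v_G\cdot z_i\ge1$ on $G$. Let $B=\max_G|v_G|\ge1$.

In the rest of this appendix,
$$\rho=\ell^3,\qquad M=\delta^{-\theta},\qquad p=\beta-1,\qquad V=Q^{p/2}.$$
We take $\epsilon<\theta$ with $\epsilon\le1/(6B)$. This loses nothing, since decreasing $\epsilon$ strengthens Theorem 1. Call $w$ *confident* if $N-m$ points have margin at least $(1-3\epsilon)\ell$. These points then form an optimal set.

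**Lemma 2.** *Let $\rho<|w|<M$.*

1. *If the batch meets $I(w)$, then $V(w')\le\delta^5|w|^p$.*
2. *$\mathbb EV(w')\le V(w)$.*
3. *If $|w|\le\delta^{-\epsilon}$ and $w$ is not confident, then $\mathbb EV(w')\le e^{-c_1}V(w)$, where $c_1>0$ depends only on $N,m,S$.*

*Proof.* (1) Here $\xi\ge\kappa/S$. Since $\delta M\to0$, (6) gives $|w'|\le|w|-c$. Thus
$$\sqrt{Q(w')}\le|w'|+C\ell^2/|w'|\le|w|-c/2 .$$
It follows that $V(w')\le|w|^pe^{-cp/(2M)}\le\delta^5|w|^p$, because $p/M$ is of order $\delta^{\theta-1}$.

(2) By (2) and (4), every batch satisfies
$$\frac{V(w')}{V(w)}\le\frac{a^{-S}}{1+\delta}\exp\Big(\frac{p\,(\delta^3-2\lambda\bar\sigma)}{2(1+\delta)^2Q(w)}\Big)\le a^{-S}\Big(1-\frac\delta2\Big). \tag{9}$$
By (8), the batch misses $I(w)$ with probability at most $a^S$. With part 1, this gives $\mathbb EV(w')\le(1-\delta/2+\delta^5)V(w)$.

(3) At least $m+1$ points have margin below $(1-3\epsilon)\ell$. A batch containing one of them has $\bar\sigma\ge\delta^{1-3\epsilon}/(2S)$. Since $Q(w)\le2\delta^{-2\epsilon}$, the middle term of (9) is then at most $Ce^{-c\delta^{-\epsilon}}$. The remaining batches have probability at most $(a-1/N)^S$. Hence
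$$\mathbb EV(w')/V(w)\le\Big(1-\frac1{N-m}\Big)^S+o(1).\qquad\square$$

An excursion starts with $Q\le4\rho^2$. By part 2 and optional stopping,
$$\mathbb P(\text{the excursion reaches }M)\le(2\rho/M)^p. \tag{10}$$

### B.3 Proof of Theorem 2

By (10) and (E2), $\mathbb P(\tau(M)\le n)\le n\,e^{-(\theta-o(1))\beta\ell}$. This proves the lower bound for $\tau(M)$. Letting $\theta\uparrow1$ gives the lower bound for $\tau_{\rm esc}$.

For the upper bounds, fix an optimal set $G$ and a level $1\le M'\le c_0/\delta$, where $c_0=\lambda\sigma(-1)/(2B)$. Start anywhere. While $|w|<M'$ and some point of $G$ has margin below one, use a batch made of $S$ copies of that point. Each such step increases $v_G\cdot w$ by at least $\lambda\sigma(-1)-\delta BM'\ge c$. Since $|v_G\cdot w|\le BM'$, this phase ends within $C/\delta$ steps. It has probability at least $e^{-C/\delta}$.

If the norm is still below $M'$, all margins on $G$ are now at least one. So $|w|\ge1$, and the current direction $v$ satisfies $v\cdot z_i>0$ on $G$. Keep this $v$ fixed. Each further batch from $G$ multiplies $v\cdot w_t$ by at least $1+\delta$. Thus $n=\lceil\log M'/\log(1+\delta)\rceil$ such batches reach $M'$, and they occur with probability $a^{Sn}\ge a^S(M')^{-\beta}$.

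Apply (E1), first with $M'=M$ and then with $M'=c_0/\delta$ followed by (E3). This gives
$$\mathbb E\tau(M)\le e^{C/\delta}M^\beta,\qquad\mathbb E\tau_{\rm esc}\le e^{C/\delta}\delta^{-\beta}. \tag{11}$$
Markov's inequality finishes the proof. $\square$

### B.4 Proof of Theorem 1 and Corollary 1

The next lemma uses the comparator argument familiar from the analysis of separable data.

**Lemma 3.** *Start SGD at a confident point $w_0$ with optimal set $G$. As long as all batches lie in $G$, every iterate classifies exactly $G$ correctly.*

*Proof.* The vector $w^\circ=w_0+3\epsilon\ell v_G$ has margins at least $\ell$ on $G$. Put $\bar w_t=(1+\delta)^{-t}w_t$, so that $\bar w_{t+1}=\bar w_t+\lambda_tg_t$ with $\lambda_t=\lambda(1+\delta)^{-t-1}$.

Suppose that $w_0,\dots,w_n$ classify $G$ correctly. For $t\le n$, let $s_k=(\bar w_t-w^\circ)\cdot z_{t,k}$. Then
$$\sigma(-w_t\cdot z_{t,k})\le e^{-\bar w_t\cdot z_{t,k}}\le\delta e^{-s_k}.$$
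Using $|g_t|^2\le\bar\sigma_t$ and $\sup_se^{-s}(2s+\lambda)<\infty$, we get
$$|\bar w_{t+1}-w^\circ|^2-|\bar w_t-w^\circ|^2\le\frac{\lambda_t}S\sum_k\sigma(-w_t\cdot z_{t,k})(2s_k+\lambda)\le C\delta\lambda_t .$$
Since $\sum_t\lambda_t=\lambda/\delta$, it follows that $|\bar w_{n+1}-w^\circ|\le3\epsilon B\ell+C<\ell$. So $w_{n+1}$ classifies $G$ correctly. By the definition of $m$, it classifies no other point correctly. $\square$

**Step 1: the successful excursion becomes confident early.** Call an excursion *bad* if it reaches $M$ and has no confident iterate before its norm first exceeds $\delta^{-\epsilon}$.

By (4), $Q$ grows by at most a factor $e^{3\delta}$ per step. A bad excursion therefore contains at least $\epsilon\ell/(2\delta)$ steps to which Lemma 2(3) applies. If $n_t$ counts such steps before time $t$, then $V(w_t)e^{c_1n_t}$ is a supermartingale during the excursion. Hence
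$$\mathbb P(\text{the excursion is bad})\le(2\rho/M)^p\,e^{-c_1\epsilon\ell/(2\delta)}. \tag{12}$$
By (11) and (E2), a bad excursion starts by time $\tau(M)$ with probability at most
$$\exp\Big(\frac{C\log\ell}\delta-\frac{c_1\epsilon\ell}{2\delta}\Big)\to0 .$$

**Step 2: after that, it makes no mistake.** Start at a confident point with norm in $(\rho,M)$ and optimal set $G$. Let $\zeta$ be the first $t$ whose batch is not contained in $G$, and let $H_t=\{t\le\zeta,\ t<\tau(M)\}$. This event is determined before batch $t$ is drawn.

On $H_t$, Lemma 3 shows that $I(w_t)$ is the complement of $G$. By (6), the norm has grown by at least $1+\delta$ at every step so far. In particular, $H_t$ is empty for $t>2\ell/\delta$.

Condition on the past up to time $t$, on the event $H_t$. Drawing only from $G$ reaches $M$ within $\lceil\log(M/|w_t|)/\log(1+\delta)\rceil$ steps, so
$$\mathbb P(\tau(M)\le\zeta\mid\text{past})\ge a^S(|w_t|/M)^\beta .$$
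On the other hand, Lemma 2(1), Lemma 2(2) and optional stopping give
$$\mathbb P(\zeta=t\text{ and the excursion reaches }M\mid\text{past})\le\delta^5(|w_t|/M)^p\le\delta^4(|w_t|/M)^\beta .$$
Take expectations and sum over $t\le2\ell/\delta$. We obtain
$$\mathbb P(\zeta<\tau(M)\text{ and the excursion reaches }M)\le\delta\,\mathbb P(\tau(M)\le\zeta). \tag{13}$$

Apply (13) at the first confident time of each excursion before $\tau(M)$, and sum over the excursions. The events on the right are disjoint, since each ends at $\tau(M)$. So, with probability at least $1-\delta$, the successful excursion draws nothing outside its set $G$ after its first confident time.

By Step 1, with probability tending to one that time exists and is no later than the beginning of the ascent. Lemma 3 now gives Theorem 1. $\square$

For Corollary 1, fix $\epsilon=1/(6B)$. By (11), (12) and (E2), a bad excursion starts by time $\tau_{\rm esc}$ with probability at most
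$$\exp\Big((1-\theta)\beta\ell+\frac{C\log\ell}\delta-\frac{c_1\epsilon\ell}{2\delta}\Big).$$
This tends to zero if $\theta$ is close enough to one. The last excursion reaches $M$, so with probability tending to one it contains a confident iterate. $\square$

## C Proof of Theorem 3

**Lemma 4** (Steering). *Let Assumption 2 hold.*

1. *From any point, the norm reaches $\rho_1=\delta^{-1/2}/\ell$ within $C/\delta$ steps with probability at least $e^{-C/\delta}$.*
2. *Fix a unit vector $u$ and small $\phi_0,\eta>0$. Let $\rho_1\le|w|\le c_0/\delta$. With probability at least $(c\eta)^{C|w|}$, SGD reaches within $C|w|$ steps a point at angle at most $\phi_0$ from $u$, with norm in $[(1-C\eta)|w|,\,2|w|]$. The constants $c_0,c,C$ do not depend on $\phi_0$ or $\eta$.*

*Proof.* Let the density be bounded below on the ball of radius $b$. For a unit vector $e\perp v$ and $\eta\le b/4$, consider
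$$\big\{z:\ -\eta\le v\cdot z\le0,\ \ |z-(v\cdot z)v-be/2|\le b/4\big\},$$
with any $v$ if $w=0$. A batch lies in this set with probability at least $(c\eta)^S$. It then has $v\cdot g\ge-\eta$ and $e\cdot g\ge b/8$.

(1) Such a batch gives $|w'|^2\ge|w|^2-4\lambda\eta|w|+\lambda^2b^2/64$. With $\eta=c/\rho_1$, the squared norm increases by a constant while $|w|\le\rho_1$. So $C\rho_1^2$ steps suffice, and $\rho_1^2\log\rho_1=o(1/\delta)$.

(2) At each step, take $e$ pointing toward the target. If the initial angle is obtuse, aim first at the midpoint of an arc to $u$. By (7), the angle falls by at least $\lambda b/(32|w|)$ per step while it exceeds $\phi_0$ and the norm lies in $[|w|/2,2|w|]$. So $C|w|$ steps suffice. By (6), the norm stays in the stated range during these steps, provided $c_0$ and $\eta$ are small. $\square$

Let $M=\delta^{-\theta}$ and let $u$ minimize the error. Lemma 4 achieves $u\cdot w\ge\rho_1/4$ with probability at least $e^{-C/\delta}$. After that, each batch with $u\cdot z>0$ throughout has probability $a^S$ and multiplies $u\cdot w$ by at least $1+\delta$. As in Appendix B.3,
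$$\mathbb E\tau(M)\le e^{(\theta-\frac12+o(1))\beta\ell},\qquad\mathbb E\tau_{\rm esc}\le e^{(\frac12+o(1))\beta\ell}. \tag{14}$$

Now take $\rho=\ell\delta^{-1/2}$ and $p=(1-\eta)\beta$ with fixed $\eta\in(0,1)$. For $\rho<|w|<M$, (6) gives
$$|w'|/|w|\le\exp\big(\delta(1+C/\ell^2)-\lambda\xi/M\big). \tag{15}$$
Since $p/M\to\infty$, we have $\mathbb Ee^{-p\lambda\xi/M}\to(1-\operatorname{err}(v))^S$. The convergence is uniform in $v$ by Dini's theorem. Therefore
$$\mathbb E\frac{|w'|^p}{|w|^p}\le a^{S\eta}\Big(\frac{1-\operatorname{err}(w)}a\Big)^S+o(1)\le e^{-(\operatorname{err}(w)-\mathrm{opt})} .$$
Let $X_t$ be the sum of $\operatorname{err}-\mathrm{opt}$ over the earlier iterates of an excursion. Then $|w_t|^pe^{X_t}$ is a supermartingale. So an excursion reaches $M$ with $X\ge s$ with probability at most $(2\rho/M)^pe^{-s}$.

Taking $s=0$, using (E2) and letting $\eta\downarrow0$ gives the lower bound matching (14) for $\tau(M)$. Letting $\theta\uparrow1$ gives it for $\tau_{\rm esc}$.

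Next take $s=\eta'\ell/\delta$ for arbitrary $\eta'>0$, with $\eta$ sufficiently small. By (14) and (E2), the successful excursion has $X<\eta'\ell/\delta$ with probability tending to one. By (15), the ascent lasts at least $c\ell/\delta$ steps. Its average excess error therefore tends to zero. $\square$

## D Proofs of Theorem 4 and Corollary 2

### D.1 Two Reflection Identities

If $x$ has density $f(|x|)$, then $z$ has density $2f(|z|)\psi(u\cdot z)$. For a unit vector $v\ne u$, the reflection exchanging $u$ and $v$ gives
$$\mathbb EF(u\cdot z)-\mathbb EF(v\cdot z)=\int f(|z|)\,[F(u\cdot z)-F(v\cdot z)]\,[\psi(u\cdot z)-\psi(v\cdot z)]\,dz. \tag{16}$$
Take $F(s)=\mathbf 1_{s>0}$, $F(s)=-s_-$, or $F(s)=e^{-hs_-}$ with $h>0$. The integrand is non-negative, and it is positive near the origin on $\{u\cdot z>0>v\cdot z\}$. So (16) is strictly positive in all three cases.

Let $\phi\in(0,\pi)$ and $e$ be as in (7), and put $\tilde z=z-2(e\cdot z)e$. For any bounded $k\ge0$,
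$$\mathbb E[k(v\cdot z)\,e\cdot z]=\int_{e\cdot z>0}2f(|z|)\,k(v\cdot z)\,(e\cdot z)\,[\psi(u\cdot z)-\psi(u\cdot\tilde z)]\,dz\ge0. \tag{17}$$
For $k=\mathbf 1_{s<0}$ the inequality is strict, because $u\cdot z>0>u\cdot\tilde z$ when $|v\cdot z|$ is small relative to $e\cdot z$. Since $\sigma(-|w|s)\ge\frac12\mathbf 1_{s<0}$, we obtain $\mathbb E[e\cdot g]\ge c$ uniformly for $\phi$ in a compact subset of $(0,\pi)$.

### D.2 The Radial Barrier

Call $r=\delta|w|$ the *radius*. Let $\Lambda_v(h)=\log\mathbb Ee^{-h\lambda\xi}$, where $\xi$ is computed in direction $v$. Put $\Lambda=\Lambda_u$ and $r_*=-\Lambda'(0)\in(0,\lambda]$. By (16), $\Lambda_v(h)<\Lambda(h)$ for $v\ne u$ and $h>0$, and $\lambda\mathbb E\xi\ge r_*$ in every direction.

The function $\Lambda$ is strictly convex and is bounded below by $S\log a$. So, for $0<r<r_*$, the equation $hr+\Lambda(h)=0$ has a unique root $h(r)>0$. Set $h(r)=0$ for $r\ge r_*$. Then $h$ is continuous and non-increasing, and $h(r)\le C/r$. Define
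$$\Phi(r)=\int_r^\infty h(s)\,ds .$$

Fix $r_0>0$. Put $\hat r=r+\sqrt\delta$ and $Z=e^{-\Phi(\hat r)/\delta}$. For $r\ge r_0$, (6) and the convexity of $\Phi$ give $Z'/Z\le e^{h(\hat r)(\hat r-\lambda\xi)}$. Hence
$$\mathbb E[Z'/Z]\le e^{\Lambda_v(h(\hat r))-\Lambda(h(\hat r))}\le1. \tag{18}$$
In particular, from radius $r+O(\delta)$, the probability of reaching $r'>r$ before falling to $r_0$ is at most
$$e^{-(\Phi(r)-\Phi(r')-o(1))/\delta}. \tag{19}$$

This bound is attained near the direction $u$.

**Lemma 5.** *Let $0<r<r_2$ and $\eta>0$. There are $\phi_0,C>0$ such that, from any point with radius in $[r,r_2]$ and angle at most $\phi_0$ from $u$, radius $r_2$ is reached within $C/\delta$ steps with probability at least $e^{-(\Phi(r)+\eta)/\delta}$.*

*Proof.* Put $h_t=h(r_t)+\eta/(2r_2)$, and reweight batch $t$ by $e^{-h_t\lambda\xi_t-\Lambda_{v_t}(h_t)}$. Choose $\phi_0$ so small that $h_tr_t+\Lambda_{v_t}(h_t)\ge c>0$ whenever $r_t\in[r/2,r_2]$ and the angle is at most $2\phi_0$.

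In this region, (6) and convexity show that the reweighted drift of $r_t$ is at least
$$\delta\big(r_t+\Lambda_{v_t}'(h_t)\big)\ge\delta\,\frac{h_tr_t+\Lambda_{v_t}(h_t)}{h_t}\ge c\delta .$$
The weight is a product of functions of $v_t\cdot z_{t,k}$. By (7) and (17), the reweighted drift of $u\cdot v_t$ is at least $-C\delta^2$. Both processes have increments $O(\delta)$. By Azuma's inequality, with reweighted probability tending to one, SGD stays in the region until it reaches $r_2$, and does so within $C/\delta$ steps.

On this event, the logarithm of the total weight is at most
$$\sum_th_t(r_t-\lambda\xi_t)\le\frac1\delta\sum_th_t(r_{t+1}-r_t)\le\frac{\Phi(r)+\eta/2+o(1)}\delta .$$
The last step uses the uniform continuity of $h$ on $[r/2,2r_2]$. Undoing the reweighting proves the lemma. $\square$

### D.3 Proof of Theorem 4

Fix $\phi_1\in(0,\pi/6)$ and put $r_2=\lambda/\sin\phi_1$. By Proposition 1, an iterate of radius at least $r_2$ is within angle $\phi_1$ of $W$. It therefore suffices to show that, with probability tending to one, the angle $\phi$ from $u$ is at most $\phi_1$ when $r_2$ is first reached. Consider the box
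$$\mathcal D=\{r_*/2\le r<r_2,\ \phi\le\phi_1\}.$$

**Step 1: the box is rarely left sideways.** We first show that the expected exit time from $\mathcal D$ is $e^{o(1/\delta)}$. Given $\eta>0$, choose $\bar r\in(r_*/2,r_*)$ with $\Phi(\bar r)\le\eta$, and take $\phi_0$ from Lemma 5 with $r=\bar r$.

Within $\mathcal D$, the drift of $u\cdot v$ is at least $c\delta$ when $\phi\ge\phi_0/2$. The drift of $r$ is at most $-c\delta$ when $r\le\bar r$. By Azuma's inequality, with probability at least $\frac12$, within $C/\delta$ steps SGD either exits or reaches $\{r\ge\bar r,\ \phi\le\phi_0\}$. From there, Lemma 5 gives an exit within $C/\delta$ steps with probability at least $e^{-2\eta/\delta}$. Since $\eta$ is arbitrary, the claim follows.

While $\phi\ge\phi_1/2$ in $\mathcal D$, the process $e^{-c\,u\cdot v_t/\delta}$ is a supermartingale for small $c$. So each upward crossing of $\phi_1/2$ continues past $\phi_1$, before the angle returns or the box is left, with probability at most $e^{-c/\delta}$. The number of crossings is at most the exit time. Hence, starting in $\mathcal D$ with $\phi\le\phi_1/2$, the box is left with $\phi>\phi_1$ with probability at most $e^{-c_2/\delta}$, for some $c_2>0$.

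**Step 2: misdirected excursions cost more.** Choose $r_1\in(r_*/2,r_*)$ with $\Phi(r_1)<c_2$. Let $r_0<r_*/4$, and consider excursions between radii $r_0$ and $r_2$. One that reaches $r_2$ with $\phi>\phi_1$ does so in one of three ways.

1. *It first reaches $r_1$ with $\phi>\phi_1/2$.* Then the preceding $c/\delta$ steps have $r\in[r_*/2,r_1]$ and $\phi\ge\phi_1/4$. At each of them, the bound in (18) is at most $e^{-c}$. Counting these steps as in (12), the probability is at most $e^{-(\Phi(r_0)+c-o(1))/\delta}$.
2. *It first reaches $r_1$ with $\phi\le\phi_1/2$ and then leaves $\mathcal D$ sideways.* By (19) and Step 1, the probability is at most $e^{-(\Phi(r_0)-\Phi(r_1)+c_2-o(1))/\delta}$.
3. *It reaches $r_1$, falls below $r_*/2$, and then climbs to $r_2$.* Using (19) twice, the probability is at most $e^{-(\Phi(r_0)-\Phi(r_1)+\Phi(r_*/2)-o(1))/\delta}$.

The total is at most $e^{-(\Phi(r_0)+c_3)/\delta}$, where $c_3>0$ does not depend on $r_0$.

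**Step 3: there are too few excursions for this to happen.** At the start of an excursion, apply Lemma 4(2) with $\eta=r_0$, and then Lemma 5 with $\eta=c_3/4$. The steering has probability at least $e^{-Cr_0\log(1/r_0)/\delta}$. It leaves the radius above $(1-Cr_0)r_0$, so it increases $\Phi$ by at most $Cr_0$, since $h(r)\le C/r$.

For small $r_0$, radius $r_2$ is thus reached within $C/\delta$ steps with probability at least $e^{-(\Phi(r_0)+c_3/2)/\delta}$. The expected number of excursions before $r_2$ is reached is therefore at most $(C/\delta)\,e^{(\Phi(r_0)+c_3/2)/\delta}$. Multiplying by the bound of Step 2 gives $(C/\delta)e^{-c_3/(2\delta)}\to0$. $\square$

### D.4 Proof of Corollary 2

The error is continuous away from the origin. Proposition 1 and Theorem 4 give $\mathcal E(\gamma)=\mathbb E\operatorname{err}(W)\to\mathrm{opt}$ as $\gamma\uparrow0$.

Now let $\gamma\ge0$ and $q=1-\lambda\gamma$. By (16), $u$ is the only optimal direction. It suffices to show that, for infinitely many $t$, with probability at least $c$ the iterate $w_t$ is zero or at angle at least $c$ from $u$, where $c$ does not depend on $\gamma$.

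Suppose $q<0$. If $u\cdot w_t>0$ and the whole batch has $u\cdot z<0$, then $u\cdot w_{t+1}<0$. Hence
$$\mathbb P(u\cdot w_t\le0)+\mathbb P(u\cdot w_{t+1}\le0)\ge\mathrm{opt}^S,$$
which proves the claim.

Suppose $0\le q\le1$. We have $w\cdot g\le1-|w|\xi$ and $\lambda\mathbb E\xi\ge r_*$, so
$$\mathbb E|w'|^2\le q^2|w|^2-2qr_*|w|+C\le|w|^2-c|w|+C$$
uniformly in $q$. Summing over time shows that $\mathbb P(|w_t|\le C)\ge\frac12$ for infinitely many $t$.

At such a time, fix a unit vector $e\perp u$ and choose its sign so that $e\cdot w_t\ge0$. By (3), with probability at least $\kappa^S$ the whole batch has $e\cdot z\ge\kappa$. On $\{|w_t|\le C\}$, this gives $e\cdot w_{t+1}\ge\lambda\kappa\sigma(-C)$ and $|w_{t+1}|\le C+\lambda$. The angle from $u$ is then bounded below, as required. $\square$
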